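\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\DeclareMathOperator*{\argmin}{arg\:min}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\gs}{\nabla_{\!\sigma}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bsig}{\bm{\sigma}}

\begin{document}

\title{Gradient Flows without Detailed Balance: A Sector Criterion for Density Propagation in Stochastic Systems}
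\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Proximal algorithms for density propagation rest on writing the Fokker-Planck-Kolmogorov (FPK) equation as a gradient flow, which is commonly thought to require detailed balance. We show that if the Wasserstein metric may be replaced by an equivalent one, then the true requirement is the sector condition. We treat smooth time-invariant It\^{o} systems with bounded, possibly degenerate noise and a smooth positive stationary density that satisfies mild moment conditions. For these, the FPK flow is a gradient flow of the free energy, in some metric equivalent to the Wasserstein metric induced by the noise, if and only if the numerical range of the generator lies in a sector of half-angle $\theta<\pi/2$. The least possible distortion of the metric is exactly $\sec\theta$. Whenever $\theta<\pi/2$, we construct an explicit metric, independent of time and of the step-size, whose proximal recursion converges to the FPK flow in $L^{1}$. The key step identifies $\theta$, through the Madelung transform, with the largest angle in Wasserstein space between the flow and the direction of steepest descent. Under a Poincar\'{e} inequality and structural conditions on the coefficients, we further prove that replacing the free energy by an arbitrary functional admits no additional systems. Under these conditions, neither the Kramers equation nor a linear system with rank-deficient noise is the gradient flow of any functional in any metric equivalent to the 2-Wasserstein metric.
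\end{abstract}

\section{Introduction}\label{SecIntro}
Let the state $\bx(t)\in\R^{n}$ of a time-invariant system obey the It\^{o} stochastic differential equation (SDE)
\begin{equation}
\dd\bx=\bm{f}(\bx)\,\dd t+\bm{g}(\bx)\,\dd\bm{w},\qquad \bx(0)\sim\rho_{0},
\label{SDE}
\end{equation}
driven by a standard Wiener process in $\R^{m}$. With $\bD:=\bm{g}\bm{g}^{\top}/2$, its joint probability density function (PDF) $\rho_{t}$ solves the Fokker-Planck-Kolmogorov (FPK) equation
\begin{equation}
\frac{\partial\rho}{\partial t}=-\nabla\cdot(\rho\bm{f})+\sum_{i,j=1}^{n}\frac{\partial^{2}}{\partial x_{i}\partial x_{j}}(\rho D_{ij}).
\label{FPK}
\end{equation}
When $\bm{f}$ is a gradient and $\bD$ is the identity, Jordan, Kinderlehrer and Otto \cite{JKO} obtained (\ref{FPK}) as the limit $h\downarrow0$ of the proximal recursion
\begin{equation}
\varrho_{k}\in\argmin_{\varrho\in\mathscr{D}_{2}}\ \frac{1}{2}d(\varrho,\varrho_{k-1})^{2}+h\,\Phi(\varrho),\qquad \varrho_{0}=\rho_{0}.
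\label{Prox}
\end{equation}
Here $\mathscr{D}_{2}$ is the set of PDFs with finite second moment, $d$ is the 2-Wasserstein metric $W$, and $\Phi$ is the free energy.

Caluya and Halder \cite{CH} built a meshless algorithm on (\ref{Prox}), and proposed to design the metric $d$ and the functional $\Phi$ from the data $(\bm{f},\bm{g})$. Two of their examples show where this becomes difficult. For a linear system with non-symmetric drift they pass to a time-varying frame taken from \cite{HG}. For a mechanical system they use a cost from \cite{DPZ} that depends on $h$ and is not symmetric. Neither example yields a fixed pair $(d,\Phi)$. This paper asks for which systems a fixed pair exists.

The accepted answer is detailed balance. Reversible diffusions have gradient structures for variable elliptic coefficients \cite{Lisini} and on Heisenberg and Carnot groups \cite{Juillet,AS}. Conversely, Dietert \cite{Dietert} proved that a finite Markov chain is reversible if it is the gradient flow of relative entropy for a $C^{1}$ Riemannian metric. Brooks and Maas \cite{BM} completed a quantum analogue, and gradient structures that come from large deviations are also tied to detailed balance \cite{MPR}. Irreversible equations are therefore usually split into a gradient part and a conservative part \cite{DO}, or handled by formulations designed for kinetic models \cite{DPZ,BCDQ}.

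However, (\ref{Prox}) needs only a distance, and a planar example shows that this leaves more room. Let $\bm{R}$ be the rotation by a right angle, and consider
\begin{equation}
\dot{\bx}=-\bx+\omega\bm{R}\bx,\qquad\omega\neq0 .
\label{Spiral}
\end{equation}
The eigenvalues are complex, so (\ref{Spiral}) is not a smooth gradient system near the origin. Yet the bi-Lipschitz map $\bx\mapsto\exp(\omega\log|\bx|\,\bm{R})\bx$ preserves $|\bx|$ and turns (\ref{Spiral}) into $\dot{\bx}=-\bx$. In the pulled-back distance, which is equivalent to the Euclidean one, the spiral is the gradient flow of $|\bx|^{2}/2$. More generally, B\'{a}rta, Chill and Fa\v{s}angov\'{a} \cite{BCF} showed that an ordinary differential equation with a strict Lyapunov function is a gradient system away from its equilibria. They related equivalence of the metrics to an angle condition between the vector field and the gradient.

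Two obstacles arise for (\ref{FPK}). The angle has to be controlled uniformly over all PDFs, and it is not evident which systems allow this. Also, the candidate metric tensor involves the Fisher information, which is only lower semicontinuous, so a formal Riemannian computation does not give convergence of (\ref{Prox}).

We resolve both points under Assumption \ref{AssA} below, which requires neither ellipticity, nor a bracket condition, nor convexity. Let $\theta\in[0,\pi/2]$ be the sector angle of the generator, so that detailed balance means $\theta=0$. Let $W_{\sigma}$ be the Wasserstein metric induced by the noise, which is equivalent to $W$ when $\bD$ is uniformly positive definite. Our results are as follows.
\begin{enumerate}
\item The supremum over all PDFs of the angle between the FPK velocity and the steepest descent direction of the free energy equals $\theta$ (Theorem \ref{ThmAngle}).
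\item If $\theta<\pi/2$, then (\ref{FPK}) is the gradient flow of the free energy for an explicit metric $d_{\theta}$ with
\[(1-\sin\theta)\,W_{\sigma}^{2}\leq d_{\theta}^{2}\leq(1+\sin\theta)\,W_{\sigma}^{2},\]
and (\ref{Prox}) converges in $L^{1}$ from every initial PDF in $\mathscr{D}_{2}$ of finite free energy (Theorems \ref{ThmStructure} and \ref{ThmConv}).
\item The condition $\theta<\pi/2$ is also necessary. Among the metrics equivalent to $W_{\sigma}$ in which (\ref{FPK}) is the gradient flow of the free energy, the least distortion is $\sec\theta$ (Theorem \ref{ThmSharp}).
\item Under the additional Assumption \ref{AssB}, which includes a Poincar\'{e} inequality, the same condition decides whether (\ref{FPK}) is the gradient flow of \emph{any} functional in \emph{any} metric equivalent to $W$. It then reduces to a rank condition on $\bm{g}$ and a pointwise bound on the irreversible part of the drift (Theorem \ref{ThmClass}).
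\end{enumerate}
These are structural results. We make no claim about the cost of evaluating $d_{\theta}$.

Section \ref{SecSector} introduces the sector angle and proves the first result. Section \ref{SecFramework} constructs the metric and proves convergence and optimality. Section \ref{SecExamples} gives examples, Section \ref{SecExt} treats arbitrary functionals, and Section \ref{SecConc} concludes. Two technical proofs are in the Appendix.

\subsubsection{Notations}
Vectors and matrices are bold, and $|\cdot|$ is the Euclidean or operator norm. We put $\bsig:=\bm{g}/\sqrt{2}$ and $\gs\phi:=\bsig^{\top}\nabla\phi$. The test functions are $\cC:=\R+C_{c}^{\infty}(\R^{n})$. For a probability measure $\rho$, we write $\E_{\rho}$ for the expectation, and $\langle\cdot,\cdot\rangle_{\rho}$, $\|\cdot\|_{\rho}$ for the inner product and norm of $L^{2}(\rho)$. For the stationary PDF $\rho_{\infty}$, the expectation and norm are abbreviated to $\E_{\infty}$ and $\|\cdot\|$. Weak convergence is tested on bounded continuous functions. Metrics may take the value $+\infty$, and $0\cdot\infty:=0$. A metric $d$ is \emph{equivalent} to $d'$, with \emph{distortion} at most $b/a$, if $a\,d'\leq d\leq b\,d'$ for constants $0<a\leq b<\infty$. The constant $C$ may change from line to line.

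\subsubsection{Preliminaries}
The following assumption is in force throughout.
\begin{assumption}\label{AssA}
The maps $\bm{f},\bm{g}$ are smooth, and $\bm{g}$ is bounded and not identically zero. Equation (\ref{FPK}) has a smooth positive stationary solution $\rho_{\infty}=e^{-\psi}\in\mathscr{D}_{2}$, and $\E_{\infty}[\exp(\varepsilon_{0}|\bm{f}|/(1+|\bx|))]<\infty$ for some $\varepsilon_{0}>0$.
\end{assumption}
The last condition is automatic for drifts of linear growth. We call a PDF \emph{regular} if it equals $r\rho_{\infty}$ with $r\in\cC$ and $r>0$.

Let $\cH$ be the Hilbert space of all $u\in L^{2}(\rho_{\infty})$ whose distributional derivative $\gs u$ lies in $L^{2}(\rho_{\infty})$. By cutoff and Friedrichs' mollification lemma \cite{Friedrichs}, $C_{c}^{\infty}$ is dense in $\cH$, and $\gs$ obeys the usual chain rule.

\begin{definition}[Free energy and Fisher information]
For a PDF $\rho=r\rho_{\infty}$, set
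\[F(\rho):=\E_{\infty}[r\log r],\qquad I(\rho):=4\|\gs\sqrt{r}\|^{2},\]
with $I(\rho):=\infty$ if $\sqrt{r}\notin\cH$. If $I(\rho)<\infty$, then $\gs r=r\bz$ for a unique $\bz=\bz_{\rho}\in L^{2}(\rho;\R^{m})$, and $I(\rho)=\|\bz\|_{\rho}^{2}$.
\end{definition}
The standard dual formula
\[I(\rho)=\sup_{\bm{\zeta}\in C_{c}^{\infty}(\R^{n};\R^{m})}\E_{\rho}\big[-2\rho_{\infty}^{-1}\nabla\cdot(\rho_{\infty}\bsig\bm{\zeta})-|\bm{\zeta}|^{2}\big]\]
shows that $I$ is weakly lower semicontinuous on PDFs. For measures without a density, we put $F:=\infty$ and define $I$ by its weakly lower semicontinuous envelope. Both functionals are then weakly lower semicontinuous on all probability measures.

We use De Giorgi's notion of gradient flow \cite[Ch. 1]{AGS}. The metric speed of an absolutely continuous curve is $|\dot{\mu}_{t}|_{d}:=\lim_{s\to t}d(\mu_{s},\mu_{t})/|s-t|$, which exists for almost every (a.e.) $t$.

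\begin{definition}[Gradient structure]\label{DefGS}
Let $d$ be a metric on $\mathscr{D}_{2}$, and let $\Phi:\mathscr{D}_{2}\to(-\infty,\infty]$. A Borel function $G:\mathscr{D}_{2}\to[0,\infty]$ is a \emph{strong upper gradient} if
\begin{equation}
|\Phi(\mu_{t})-\Phi(\mu_{s})|\leq\int_{s}^{t}G(\mu_{\tau})\,|\dot{\mu}_{\tau}|_{d}\,\dd\tau
\label{UG}
\end{equation}
along every absolutely continuous curve for which $\Phi$ is finite at one of the two endpoints. A locally absolutely continuous curve with $\Phi(\mu_{0})<\infty$ is a \emph{curve of maximal slope} if, for all $t\geq0$,
\begin{equation}
\Phi(\mu_{0})-\Phi(\mu_{t})=\int_{0}^{t}|\dot{\mu}_{\tau}|_{d}^{2}\,\dd\tau=\int_{0}^{t}G(\mu_{\tau})^{2}\,\dd\tau .
\label{MaxSlope}
\end{equation}
The pair $(d,\Phi)$ is a \emph{gradient structure} for (\ref{FPK}) if, for some strong upper gradient $G$, the curve of PDFs of (\ref{SDE}) is a curve of maximal slope whenever $\rho_{0}$ is regular.
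\end{definition}
Requiring this only for regular $\rho_{0}$ strengthens our negative results. The positive results hold for all $\rho_{0}\in\mathscr{D}_{2}$ with $F(\rho_{0})<\infty$.

\section{Sectorial Form}\label{SecSector}

\subsection{The FPK Flow}
The generator $L\phi:=\bm{f}\cdot\nabla\phi+\operatorname{trace}(\bD\nabla^{2}\phi)$ splits as $L=S+A$, where
\begin{equation}
S\phi:=\rho_{\infty}^{-1}\nabla\cdot(\rho_{\infty}\bD\nabla\phi),\qquad A\phi:=\bv\cdot\nabla\phi,\qquad \bv:=\bm{f}-\rho_{\infty}^{-1}\nabla\cdot(\rho_{\infty}\bD).
\label{Split}
\end{equation}
Stationarity of $\rho_{\infty}$ means $\nabla\cdot(\rho_{\infty}\bv)=0$, and detailed balance means $\bv\equiv\bm{0}$. The formal adjoint of $L$ in $L^{2}(\rho_{\infty})$ is $\widehat{L}:=S-A$. On $\cC$, define
\[\cE(\phi,\chi):=\E_{\infty}[\gs\phi\cdot\gs\chi],\qquad\cE(\phi):=\cE(\phi,\phi),\qquad\cA(\phi,\chi):=\E_{\infty}[\chi A\phi].\]
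The form $\cA$ is antisymmetric, and both forms vanish if one argument is constant.

A \emph{solution} of (\ref{FPK}) is a weakly continuous curve of probability measures such that $\E_{\rho_{t}}[\phi]=\E_{\rho_{0}}[\phi]+\int_{0}^{t}\E_{\rho_{s}}[L\phi]\,\dd s$ for all $\phi\in\cC$. The next lemma is proved in Appendix \ref{AppFlow}.

\begin{lemma}\label{LemFlow}
For every initial PDF $\rho_{0}=r\rho_{\infty}$, the SDE (\ref{SDE}) does not explode, and its state has a PDF $\rho_{t}=(P_{t}r)\rho_{\infty}$. We call this curve the \emph{trajectory} from $\rho_{0}$. Moreover:
\begin{enumerate}
\item[(a)] The operators $P_{t}$ are positive, preserve constants and means, and form a strongly continuous contraction semigroup on $L^{1}(\rho_{\infty})$ and $L^{2}(\rho_{\infty})$. The function $t\mapsto F(\rho_{t})$ is nonincreasing.
\item[(b)] Every solution of (\ref{FPK}) on $[0,T]$ with bounded free energy is a trajectory.
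\item[(c)] For $u\in\cC$, we have $P_{t}u=u+\int_{0}^{t}P_{s}\widehat{L}u\,\dd s$.
\end{enumerate}
\end{lemma}

\subsection{The Sector Angle}
\begin{definition}[Sector angle]
The sector angle $\theta$ is the smallest number in $[0,\pi/2)$ such that
\begin{equation}
|\cA(\phi,\chi)|\leq\tan\theta\,\sqrt{\cE(\phi)\,\cE(\chi)}\qquad\text{for all }\phi,\chi\in\cC.
\label{Sector}
\end{equation}
If there is no such number, then $\theta:=\pi/2$.
\end{definition}
Inequality (\ref{Sector}) is the strong sector condition from the theory of non-symmetric Dirichlet forms \cite{MR}. It says that the numbers $-\E_{\infty}[\overline{\Psi}L\Psi]$, for complex test functions $\Psi$, lie in the sector $|\arg\cdot|\leq\theta$. This is a condition on the linearization at $\rho_{\infty}$. The next theorem shows that it controls the Wasserstein geometry at every PDF, with no loss in the constant.

\begin{thm}\label{ThmAngle}
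(a) Let $\theta<\pi/2$. For every probability measure $\rho$ with $I(\rho)<\infty$, every $\phi\in\cC$ and every $c\in\R$,
\begin{equation}
\big|\E_{\rho}[cS\phi+A\phi]\big|\leq\sqrt{c^{2}+\tan^{2}\theta}\ \sqrt{I(\rho)}\ \|\gs\phi\|_{\rho}.
\label{AngleIneq}
\end{equation}
In particular, the following holds with $\Lambda=\sec\theta$:
\begin{equation}
\big|\E_{\rho}[L\phi]\big|\leq\Lambda\sqrt{I(\rho)}\ \|\gs\phi\|_{\rho}.
\label{SpeedIneq}
\end{equation}
(b) Conversely, if (\ref{SpeedIneq}) holds with a finite $\Lambda$ for all regular $\rho$ and all $\phi\in\cC$, then $\theta<\pi/2$ and $\sec\theta\leq\Lambda$.
\end{thm}
\begin{proof}
(a) First let $\rho=r\rho_{\infty}$ be regular, and fix $\lambda>0$. We apply (\ref{Sector}) to the real and imaginary parts of the Madelung wave function $\sqrt{r}\,e^{i\lambda\phi}$ \cite{Madelung,vR}, namely
\[\phi_{1}:=\sqrt{r}\cos\lambda\phi,\qquad\phi_{2}:=\sqrt{r}\sin\lambda\phi .\]
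Both belong to $\cC$. Since $A$ and $\gs$ are derivations,
\[\phi_{1}A\phi_{2}-\phi_{2}A\phi_{1}=\lambda rA\phi,\qquad|\gs\phi_{1}|^{2}+|\gs\phi_{2}|^{2}=|\gs\sqrt{r}|^{2}+\lambda^{2}r|\gs\phi|^{2}.\]
Therefore
\[\lambda\,|\E_{\rho}[A\phi]|=2|\cA(\phi_{2},\phi_{1})|\leq\tan\theta\,\big(\cE(\phi_{1})+\cE(\phi_{2})\big)=\tan\theta\,\Big(\tfrac14I(\rho)+\lambda^{2}\|\gs\phi\|_{\rho}^{2}\Big).\]
Dividing by $\lambda$ and taking the infimum over $\lambda$ gives (\ref{AngleIneq}) for $c=0$.

For general $c$, write $\phi=\alpha\log r+\phi'$, with $\alpha\in\R$ chosen so that $\gs\phi'$ is orthogonal to $\bz=\gs\log r$ in $L^{2}(\rho)$. Then $\E_{\rho}[S\phi]=-\alpha I(\rho)$, while $\E_{\rho}[A\log r]=\E_{\infty}[Ar]=0$. Hence
\[\big|\E_{\rho}[cS\phi+A\phi]\big|\leq\sqrt{I(\rho)}\,\Big(|c|\,|\alpha|\sqrt{I(\rho)}+\tan\theta\,\|\gs\phi'\|_{\rho}\Big).\]
As $\|\gs\phi\|_{\rho}^{2}=\alpha^{2}I(\rho)+\|\gs\phi'\|_{\rho}^{2}$, the Cauchy-Schwarz inequality gives (\ref{AngleIneq}).

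Now let $\rho=r\rho_{\infty}$ be any PDF with $I(\rho)<\infty$, and take $u_{j}\in C_{c}^{\infty}$ with $u_{j}\to\sqrt{r}$ in $\cH$. The regular PDFs $\rho_{j}\propto(u_{j}^{2}+1/j)\rho_{\infty}$ converge to $\rho$ in $L^{1}$, and $\limsup_{j}I(\rho_{j})\leq I(\rho)$. All other terms of (\ref{AngleIneq}) are weakly continuous in $\rho$, so the inequality passes to the limit. For the same reason it extends to measures without a density.

(b) Insert $\rho=(1+\varepsilon\chi)\rho_{\infty}$ in (\ref{SpeedIneq}), where $\chi\in\cC$ has mean zero, and let $\varepsilon\downarrow0$. This gives
\[|\cE(\phi,\chi)-\cA(\phi,\chi)|\leq\Lambda\sqrt{\cE(\phi)\cE(\chi)} .\]
The seminorm $\sqrt{\cE}$ on $\cC$ generates a Hilbert space, which is nontrivial because $\bm{g}\not\equiv\bm{0}$. On it, $\cA$ is represented by a bounded skew-adjoint operator $\mathsf{A}$ of norm $\tan\theta$, and $\mathrm{Id}-\mathsf{A}$ has norm at most $\Lambda$. Since $(\mathrm{Id}-\mathsf{A})^{*}(\mathrm{Id}-\mathsf{A})=\mathrm{Id}+\mathsf{A}^{*}\mathsf{A}$, we obtain $1+\tan^{2}\theta\leq\Lambda^{2}$.
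\end{proof}

\section{Framework}\label{SecFramework}

\subsection{Dynamic Distances}
We specify metrics through their dual norms, because these need only be upper semicontinuous.

\begin{definition}[Gauge]
A \emph{gauge} is a function $H(\rho,\phi)$ of a probability measure $\rho$ and of $\phi\in\cC$ that is a seminorm in $\phi$, is weakly upper semicontinuous in $\rho$, and satisfies $C^{-1}\|\gs\phi\|_{\rho}\leq H(\rho,\phi)\leq C\|\gs\phi\|_{\rho}$. A weakly continuous curve of probability measures has \emph{$H$-speed at most} $\ell$, where $0\leq\ell\in L^{1}$, if
\begin{equation}
\big|\E_{\mu_{t}}[\phi]-\E_{\mu_{s}}[\phi]\big|\leq\int_{s}^{t}\ell(\tau)H(\mu_{\tau},\phi)\,\dd\tau\qquad\text{for all }s<t,\ \phi\in\cC.
\label{Hspeed}
\end{equation}
For measures $\mu,\nu$ with finite second moments, $d_{H}(\mu,\nu)$ is the infimum of $\int\ell$ over such curves from $\mu$ to $\nu$.
\end{definition}
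Testing (\ref{Hspeed}) with truncations of $|\bx|^{2}$ shows that the second moment stays finite along these curves. We write $W_{\sigma}$ for the distance given by the gauge $\|\gs\phi\|_{\rho}$. If $\bsig$ is the identity, then $W_{\sigma}=W$ by the Benamou-Brenier formula \cite{BB}, \cite[Thm. 8.3.1]{AGS}. Comparing gauges shows that $W\leq(\sup|\bsig|)\,W_{\sigma}$, and that every $d_{H}$ is a metric equivalent to $W_{\sigma}$. If $\bD$ is uniformly positive definite, then $W_{\sigma}$ is equivalent to $W$.

Let $T_{\rho}$ be the closure of $\{\gs\phi:\phi\in\cC\}$ in $L^{2}(\rho;\R^{m})$. A gauge depends on $\phi$ only through $\gs\phi\in T_{\rho}$. It thus extends to a norm on $T_{\rho}$, which we also denote by $H(\rho,\cdot)$.

\begin{lemma}\label{LemGauge}
Let $H$ be a gauge.
\begin{enumerate}
\item[(a)] The metric $d_{H}$ is jointly lower semicontinuous along weakly convergent sequences with bounded second moments.
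\item[(b)] For fixed $\mu$ and $\phi$, we have $|\E_{\nu}[\phi]-\E_{\mu}[\phi]|\leq(H(\mu,\phi)+o(1))\,d_{H}(\mu,\nu)$ as $d_{H}(\mu,\nu)\to0$.
\item[(c)] Every $d_{H}$-absolutely continuous curve has a Borel velocity field $\bu_{t}\in T_{\mu_{t}}$ such that
\begin{equation}
\E_{\mu_{t}}[\phi]-\E_{\mu_{s}}[\phi]=\int_{s}^{t}\langle\bu_{\tau},\gs\phi\rangle_{\mu_{\tau}}\dd\tau\qquad\text{for all }\phi\in\cC,
\label{CE}
\end{equation}
and, for a.e. $t$, $|\langle\bu_{t},\bm{e}\rangle_{\mu_{t}}|\leq|\dot{\mu}_{t}|_{d_{H}}H(\mu_{t},\bm{e})$ for all $\bm{e}\in T_{\mu_{t}}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We may assume that the distances along the sequence converge to a finite limit. Reparametrize nearly optimal curves on $[0,1]$ so that $\ell$ is constant. These curves are equi-Lipschitz for $W$ and have bounded second moments. By the Arzel\`{a}-Ascoli theorem, a subsequence converges weakly at every time to a weakly continuous curve. As $H(\cdot,\phi)$ is bounded and upper semicontinuous, (\ref{Hspeed}) passes to the limit by the reverse Fatou lemma.

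(b) Given $\varepsilon>0$, we have $H(\cdot,\phi)\leq H(\mu,\phi)+\varepsilon$ on some $d_{H}$-ball about $\mu$. If $\nu$ is close to $\mu$, nearly optimal curves from $\mu$ to $\nu$ stay in this ball, and (\ref{Hspeed}) gives the claim.

(c) The map $\mu\mapsto\E_{\mu}[\phi]$ is $d_{H}$-Lipschitz, so $t\mapsto\E_{\mu_{t}}[\phi]$ is absolutely continuous. By (b), its derivative is bounded by $|\dot{\mu}_{t}|_{d_{H}}H(\mu_{t},\phi)$ for a.e. $t$. One exceptional set serves for all $\phi$ in a countable rational subspace of $C_{c}^{\infty}$ that is dense in the $C^{1}$ norm. The Riesz theorem then gives $\bu_{t}$. Gram-Schmidt orthogonalization of this countable family in $T_{\mu_{t}}$ provides a jointly Borel version.
\end{proof}

\subsection{Dissipation of the Free Energy}
The following chain rule does not use the sector condition. It is proved in Appendix \ref{AppChain}.

\begin{lemma}\label{LemChain}
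Let $(\mu_{t})_{0\leq t\leq T}$ be a curve of PDFs that satisfies (\ref{CE}) for some Borel field $\bu_{t}\in L^{2}(\mu_{t};\R^{m})$. If $\int_{0}^{T}(1+\sqrt{I(\mu_{t})})\|\bu_{t}\|_{\mu_{t}}\dd t<\infty$, then
\[F(\mu_{T})=F(\mu_{0})+\int_{0}^{T}\langle\bz_{\mu_{t}},\bu_{t}\rangle_{\mu_{t}}\,\dd t\qquad\text{in }[0,\infty].\]
\end{lemma}

\begin{lemma}\label{LemDiss}
Let $\theta<\pi/2$.
\begin{enumerate}
\item[(a)] If $F(\rho)$ and $I(\rho)$ are finite, then $\bz=\bz_{\rho}$ belongs to $T_{\rho}$, and there is $\by\in T_{\rho}$ such that, for all $\phi\in\cC$,
\begin{equation}
\E_{\rho}[S\phi]=-\langle\bz,\gs\phi\rangle_{\rho},\qquad\E_{\rho}[A\phi]=-\langle\by,\gs\phi\rangle_{\rho},\qquad\langle\by,\bz\rangle_{\rho}=0,\qquad\|\by\|_{\rho}\leq\tan\theta\,\|\bz\|_{\rho}.
\label{yz}
\end{equation}
\item[(b)] Every trajectory with $\rho_{0}\in\mathscr{D}_{2}$ and $F(\rho_{0})<\infty$ stays in $\mathscr{D}_{2}$ and satisfies
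\begin{equation}
F(\rho_{0})-F(\rho_{t})=\int_{0}^{t}I(\rho_{s})\,\dd s .
\label{Diss}
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $\bu$ is orthogonal to $T_{\rho}$, then the constant curve $\rho$ satisfies (\ref{CE}) with velocity $\bu$, and Lemma \ref{LemChain} gives $\langle\bz,\bu\rangle_{\rho}=0$. Hence $\bz\in T_{\rho}$. The first identity in (\ref{yz}) follows from $\gs r=r\bz$. The second defines $\by$, by (\ref{AngleIneq}) with $c=0$. Now (\ref{AngleIneq}) reads $\|c\bz+\by\|_{\rho}^{2}\leq(c^{2}+\tan^{2}\theta)\|\bz\|_{\rho}^{2}$, that is,
\[2c\langle\by,\bz\rangle_{\rho}+\|\by\|_{\rho}^{2}\leq\tan^{2}\theta\,\|\bz\|_{\rho}^{2}\qquad\text{for all }c\in\R .\]
This gives the last two assertions.

(b) It is enough to show that $\int_{0}^{t}I(\rho_{s})\dd s<\infty$. Indeed, (\ref{SpeedIneq}) then makes the trajectory absolutely continuous for $W_{\sigma}$. By (a) its velocity is $-(\bz+\by)$, and Lemma \ref{LemChain} yields (\ref{Diss}).

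Let $\rho_{0}=r_{0}\rho_{\infty}$ be regular. By (\ref{Sector}), $\cA$ extends to a bounded antisymmetric form on $\cH$. Lions' theorem \cite[Thm. 10.9]{Brezis} gives $r\in L^{2}(0,T;\cH)\cap C([0,T];L^{2}(\rho_{\infty}))$, starting at $r_{0}$, with
\[\frac{\dd}{\dd t}\E_{\infty}[\phi r_{t}]=-\cE(\phi,r_{t})+\cA(\phi,r_{t})\qquad\text{for all }\phi\in\cH .\]
Let $\eta$ be smooth and convex with bounded second derivative. Then $\cA(\eta'(u),u)=0$ for $u\in\cC$, and by density for $u\in\cH$. So $\E_{\infty}[\eta(r_{t})]$ is nonincreasing. Choosing $\eta$ to vanish exactly on $[\min r_{0},\max r_{0}]$ shows that $r_{t}$ takes values in this interval, and choosing $\phi=1$ shows that mass is conserved. By Lemma \ref{LemFlow}(b), $r_{t}\rho_{\infty}$ is the trajectory. Its Fisher information is at most $\cE(r_{t})/\min r_{0}$, which is integrable.

A general $\rho_{0}$ is, by truncation and smoothing, an $L^{1}$ limit of regular PDFs with bounded free energies. Their trajectories converge to $\rho_{s}$ in $L^{1}$ and satisfy (\ref{Diss}). Lower semicontinuity of $I$ and Fatou's lemma give $\int_{0}^{t}I(\rho_{s})\dd s<\infty$.
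\end{proof}

Thus $-\bz$ is the direction of steepest descent of $F$ for $W_{\sigma}$, and the FPK flow moves with velocity $-(\bz+\by)$. Theorem \ref{ThmAngle} says that the supremum of the angles between these two vectors is $\theta$.

\subsection{The Metric}
We seek a symmetric positive operator on $T_{\rho}$ that maps $\bz$ to $\bz+\by$. This is a secant equation, and we solve it by the symmetric rank-one update known from quasi-Newton methods \cite[Sec. 6.2]{NW}. For $\theta<\pi/2$, put $\kappa:=1/(1+\sin\theta)$ and
\begin{equation}
H_{\theta}(\rho,\phi)^{2}:=\begin{cases}\kappa\|\gs\phi\|_{\rho}^{2}+\dfrac{\big(\E_{\rho}[L\phi-\kappa S\phi]\big)^{2}}{(1-\kappa)\,I(\rho)},&\theta>0\text{ and }0<I(\rho)\leq\infty,\\[3mm]
\|\gs\phi\|_{\rho}^{2}/(1-\sin\theta),&\text{otherwise}.\end{cases}
\label{Htheta}
\end{equation}
We write $d_{\theta}:=d_{H_{\theta}}$. Under detailed balance, $d_{\theta}=W_{\sigma}$.

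\begin{thm}\label{ThmStructure}
Let $\theta<\pi/2$. Then $H_{\theta}$ is a gauge, and
\begin{equation}
(1-\sin\theta)\,W_{\sigma}^{2}\leq d_{\theta}^{2}\leq(1+\sin\theta)\,W_{\sigma}^{2}.
\label{Equiv}
\end{equation}
The pair $(d_{\theta},F)$ is a gradient structure with $G=\sqrt{I}$. For every $\rho_{0}\in\mathscr{D}_{2}$ with $F(\rho_{0})<\infty$, the trajectory is a curve of maximal slope. It is the only locally absolutely continuous curve from $\rho_{0}$ that satisfies
\begin{equation}
F(\mu_{t})+\frac12\int_{0}^{t}\big(|\dot{\mu}_{s}|_{d_{\theta}}^{2}+I(\mu_{s})\big)\dd s\leq F(\rho_{0})\qquad\text{for all }t\geq0.
\label{EDI}
\end{equation}
\end{thm}
\begin{proof}
\emph{Step 1: bounds.} For $\theta=0$ there is nothing to prove. Otherwise $L-\kappa S=(1-\kappa)S+A$ and $1-\kappa=\sin\theta/(1+\sin\theta)$. By (\ref{AngleIneq}),
\[\frac{\|\gs\phi\|_{\rho}^{2}}{1+\sin\theta}\leq H_{\theta}(\rho,\phi)^{2}\leq\Big(1+\frac{\tan^{2}\theta}{1-\kappa}\Big)\|\gs\phi\|_{\rho}^{2}=\frac{\|\gs\phi\|_{\rho}^{2}}{1-\sin\theta}.\]
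Where $I(\rho)>0$, the function $H_{\theta}(\cdot,\phi)$ is upper semicontinuous because $1/I$ is. Where $I(\rho)=0$, it is upper semicontinuous because it equals its continuous upper bound. Hence $H_{\theta}$ is a gauge, and (\ref{Equiv}) holds.

\emph{Step 2: the secant equation.} Let $F(\rho)$ and $I(\rho)$ be finite. By (\ref{yz}), $H_{\theta}(\rho,\bm{e})^{2}=\langle\bm{e},K_{\rho}\bm{e}\rangle_{\rho}$ on $T_{\rho}$. In the first case of (\ref{Htheta}),
\[K_{\rho}\bm{e}=\kappa\bm{e}+\frac{\langle\bm{b},\bm{e}\rangle_{\rho}}{(1-\kappa)I(\rho)}\,\bm{b},\qquad\bm{b}:=(1-\kappa)\bz+\by ,\]
and $\langle\bm{b},\bz\rangle_{\rho}=(1-\kappa)I(\rho)$. In the second case, $K_{\rho}=\mathrm{Id}/(1-\sin\theta)$ and $\by=\bm{0}$, and either $\theta=0$ or $\bz=\bm{0}$. In both cases,
\begin{equation}
K_{\rho}\bz=\bz+\by,\qquad\langle\bz,K_{\rho}\bz\rangle_{\rho}=I(\rho).
\label{Secant}
\end{equation}
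By the Cauchy-Schwarz inequality for $K_{\rho}$, the gauge $H=H_{\theta}$ therefore satisfies
\begin{equation}
H(\rho,\bz)=\sqrt{I(\rho)},\qquad|\E_{\rho}[L\phi]|\leq\sqrt{I(\rho)}\,H(\rho,\phi).
\label{Calib}
\end{equation}

\emph{Step 3: every gauge satisfying (\ref{Calib}) gives a gradient structure.} Take a $d_{H}$-absolutely continuous curve in $\mathscr{D}_{2}$ with $\int\sqrt{I(\mu_{t})}\,|\dot{\mu}_{t}|_{d_{H}}\dd t<\infty$ and with $F$ finite at one endpoint. By Lemmas \ref{LemGauge}(c) and \ref{LemChain}, $F$ is finite and absolutely continuous along it. Its derivative obeys
\[|\langle\bz,\bu_{t}\rangle_{\mu_{t}}|\leq|\dot{\mu}_{t}|_{d_{H}}H(\mu_{t},\bz)=|\dot{\mu}_{t}|_{d_{H}}\sqrt{I(\mu_{t})}.\]
So $\sqrt{I}$ is a strong upper gradient. Along a trajectory, the second part of (\ref{Calib}) gives $|\dot{\rho}_{t}|_{d_{H}}\leq\sqrt{I(\rho_{t})}$. On the other hand, (\ref{Diss}) and (\ref{UG}) give $\int_{0}^{t}I(\rho_{s})\dd s\leq\int_{0}^{t}\sqrt{I(\rho_{s})}\,|\dot{\rho}_{s}|_{d_{H}}\dd s$. Hence $|\dot{\rho}_{t}|_{d_{H}}=\sqrt{I(\rho_{t})}$ a.e., and (\ref{MaxSlope}) follows.

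\emph{Step 4: uniqueness.} Let $\mu_{t}$ satisfy (\ref{EDI}), and let $\bu$ be its velocity. Lemma \ref{LemGauge}(c) gives $\langle\bu,K^{-1}\bu\rangle\leq|\dot{\mu}|_{d_{\theta}}^{2}$, where we omit the base point $\mu_{s}$. By Lemma \ref{LemChain} and (\ref{Secant}),
\[0\geq\int_{0}^{t}\Big(\langle\bz,\bu\rangle+\tfrac12\langle\bu,K^{-1}\bu\rangle+\tfrac12\langle\bz,K\bz\rangle\Big)\dd s=\frac12\int_{0}^{t}\langle\bu+K\bz,K^{-1}(\bu+K\bz)\rangle\,\dd s .\]
Thus $\bu=-(\bz+\by)$. By (\ref{CE}) and (\ref{yz}), $\mu_{t}$ solves (\ref{FPK}). Its free energy is bounded, so it is the trajectory by Lemma \ref{LemFlow}(b).
\end{proof}

\begin{remark}
The tensor $K_{\rho}$ is bounded and boundedly invertible, but for $\theta>0$ it is discontinuous at equilibrium, as in example (\ref{Spiral}). This cannot be avoided. Suppose that a uniformly bounded symmetric tensor satisfies (\ref{Secant}), and that its bilinear form on $\cC$ is continuous at $\rho_{\infty}$. Linearizing along $(1+\varepsilon\chi)\rho_{\infty}$ shows that the form at $\rho_{\infty}$ is $\cE-\cA$, so symmetry forces $\cA=0$. This is the mechanism in \cite{Dietert,BM}. Detailed balance is thus needed for continuity of the tensor at equilibrium, but not for the existence of the metric.
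\end{remark}

\subsection{Convergence}
\begin{thm}\label{ThmConv}
Let $\theta<\pi/2$, $\rho_{0}\in\mathscr{D}_{2}$ and $F(\rho_{0})<\infty$. With $d=d_{\theta}$ and $\Phi=F$, the recursion (\ref{Prox}) has a minimizer at every step, for every $h>0$. For any choice of minimizers and every $T<\infty$,
\[\lim_{h\downarrow0}\ \max_{0\leq kh\leq T}\ \|\varrho_{k}-\rho_{kh}\|_{L^{1}(\R^{n})}=0 .\]
\end{thm}
\begin{proof}
Write $d=d_{\theta}$. Since $W\leq Cd$, minimizing sequences have bounded second moments. Minimizers therefore exist, by Lemma \ref{LemGauge}(a) and the lower semicontinuity of $F$.

Consider the local slope $|\partial F|(\nu):=\limsup_{\nu'\to\nu}(F(\nu)-F(\nu'))_{+}/d(\nu,\nu')$. We claim that
\begin{equation}
\sqrt{I(\nu)}\leq|\partial F|(\nu)\qquad\text{whenever }F(\nu)<\infty .
\label{SlopeBound}
\end{equation}
Let $0<c<\sqrt{I(\nu)}$, and let $\nu_{t}$ be the trajectory from $\nu$. By lower semicontinuity, $\sqrt{I(\nu_{t})}>c$ for small $t$. For such $t>0$, (\ref{Diss}) shows that $\nu_{t}\neq\nu$ and
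\[F(\nu)-F(\nu_{t})\geq c\int_{0}^{t}\sqrt{I(\nu_{s})}\,\dd s\geq c\,d(\nu,\nu_{t}).\]
This proves (\ref{SlopeBound}).

We now use De Giorgi's interpolation. For $t=(k-1)h+\delta$ with $0<\delta\leq h$, let $\widetilde{\varrho}_{t}$ minimize (\ref{Prox}) with $\delta$ in place of $h$. Put
\[\ell_{h}(t):=d(\varrho_{k},\varrho_{k-1})/h,\qquad G_{h}(t):=d(\widetilde{\varrho}_{t},\varrho_{k-1})/\delta .\]
In any metric space in which these minimizers exist, one has \cite[Lemma 3.1.3, Thm. 3.1.4]{AGS}
\begin{equation}
|\partial F|(\widetilde{\varrho}_{t})\leq G_{h}(t),\qquad F(\varrho_{k})+\frac12\int_{0}^{kh}(\ell_{h}^{2}+G_{h}^{2})\,\dd t=F(\rho_{0}).
\label{DeGiorgi}
\end{equation}
Since $F\geq0$, it follows that
\[d(\varrho_{k},\varrho_{k'})^{2}\leq2F(\rho_{0})\,|k-k'|h,\qquad d(\widetilde{\varrho}_{t},\varrho_{k-1})^{2}\leq2F(\rho_{0})\,h,\]
where the second bound comes from the minimality of $\widetilde{\varrho}_{t}$.

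Take any sequence $h\downarrow0$ and integers $k_{h}$ with $k_{h}h\to t_{*}$. By the Arzel\`{a}-Ascoli theorem, along a subsequence both $\varrho_{\lceil t/h\rceil}$ and $\widetilde{\varrho}_{t}$ converge weakly, locally uniformly in $t$, to a curve $\mu_{t}$ from $\rho_{0}$. We may also assume that $\ell_{h}\rightharpoonup\ell$ in $L^{2}(0,\infty)$. Lemma \ref{LemGauge}(a) gives $d(\mu_{s},\mu_{t})\leq\int_{s}^{t}\ell$, and (\ref{SlopeBound}) gives $I(\mu_{t})\leq\liminf G_{h}(t)^{2}$. Passing to the limit in (\ref{DeGiorgi}),
\begin{equation}
\limsup_{h}F(\varrho_{k_{h}})+\frac12\int_{0}^{t_{*}}\big(|\dot{\mu}_{s}|_{d}^{2}+I(\mu_{s})\big)\dd s\leq F(\rho_{0}).
\label{LimEDI}
\end{equation}
The same argument with $k=\lceil t/h\rceil$, together with the lower semicontinuity of $F$, gives (\ref{EDI}). By Theorem \ref{ThmStructure}, $\mu_{t}=\rho_{t}$. Then (\ref{LimEDI}) and (\ref{MaxSlope}) give $\limsup F(\varrho_{k_{h}})\leq F(\rho_{t_{*}})$. Pinsker's inequality, applied to each of the two PDFs and their midpoint, yields
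\[\frac18\|\varrho_{k_{h}}-\rho_{t_{*}}\|_{L^{1}}^{2}\leq\frac12F(\varrho_{k_{h}})+\frac12F(\rho_{t_{*}})-F\Big(\frac{\varrho_{k_{h}}+\rho_{t_{*}}}{2}\Big).\]
The right-hand side tends to zero by lower semicontinuity. The sequences were arbitrary and $t\mapsto\rho_{t}$ is continuous in $L^{1}$, so the convergence is uniform on $[0,T]$.
\end{proof}

\subsection{Necessity and Optimality}
\begin{thm}\label{ThmSharp}
There is a gradient structure $(d,F)$ with $d$ equivalent to $W_{\sigma}$ if and only if $\theta<\pi/2$. In that case the least distortion of such a metric is $\sec\theta$, and it is attained.
\end{thm}
\begin{proof}
Let $\theta<\pi/2$. Define
\[H(\rho,\phi):=\max\big\{\|\gs\phi\|_{\rho},\ |\E_{\rho}[L\phi]|/\sqrt{I(\rho)}\big\}\]
if $I(\rho)>0$, and $H(\rho,\phi):=\sec\theta\,\|\gs\phi\|_{\rho}$ otherwise. By (\ref{SpeedIneq}), $H$ lies between $\|\gs\phi\|_{\rho}$ and $\sec\theta\,\|\gs\phi\|_{\rho}$. It is upper semicontinuous for the same reason as $H_{\theta}$, and it satisfies (\ref{Calib}) by (\ref{yz}). By Step 3 in the proof of Theorem \ref{ThmStructure}, $(d_{H},F)$ is a gradient structure, and $\cos\theta\,W_{\sigma}\leq d_{H}\leq W_{\sigma}$.

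Conversely, let $(d,F)$ be a gradient structure with $aW_{\sigma}\leq d\leq bW_{\sigma}$, with no assumption on $\theta$. We show that $a\leq\cos\theta$ and $b\geq1$.

Let $\rho=r\rho_{\infty}$ be regular, with trajectory $\rho_{t}$. By Lemma \ref{LemFlow}, $\frac{\dd}{\dd t}F(\rho_{t})=\E_{\infty}[(P_{t}\widehat{L}r)\log P_{t}r]$. This is bounded, and it tends to $-I(\rho)$ as $t\downarrow0$. Hence (\ref{MaxSlope}) gives
\begin{equation}
\frac1\tau\int_{0}^{\tau}G(\rho_{t})\,\dd t\leq\Big(\frac{F(\rho)-F(\rho_{\tau})}{\tau}\Big)^{1/2}\longrightarrow\sqrt{I(\rho)}\qquad(\tau\downarrow0).
\label{Gavg}
\end{equation}
The $W_{\sigma}$-speed of $\rho_{t}$ is at most $G(\rho_{t})/a$ for a.e. $t$. By Lemma \ref{LemGauge}(c),
\begin{equation}
\big|\E_{\infty}[\phi(P_{\tau}r-r)]\big|\leq\frac1a\int_{0}^{\tau}G(\rho_{t})\,\|\gs\phi\|_{\rho_{t}}\,\dd t .
\label{WeakSpeed}
\end{equation}
Dividing by $\tau$ and letting $\tau\downarrow0$ gives (\ref{SpeedIneq}) with $\Lambda=1/a$. By Theorem \ref{ThmAngle}(b), $\theta<\pi/2$ and $a\leq\cos\theta$.

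Now fix a regular $\rho$ with $I(\rho)>0$. For small $\delta$ and $0\leq s\leq\delta$, the PDFs $\rho^{s}:=(r+sSr)\rho_{\infty}$ are regular. Let $\rho_{t}^{s}$ be their trajectories. Lemma \ref{LemFlow} gives $\rho_{t}^{s}/\rho=1+O(s+t)$ uniformly in space. Applying (\ref{WeakSpeed}) to two fixed members of the family and subtracting,
\[\partial_{s}\E_{\rho_{t}^{s}}[\phi]=\E_{\infty}[\phi P_{t}Sr]=-\cE(\phi,r)+O(t)\sqrt{\cE(\phi)} .\]
Since $|\cE(\phi,r)|\leq\sqrt{I(\rho)}\,\|\gs\phi\|_{\rho}$, the curve $s\mapsto\rho_{t}^{s}$ has $W_{\sigma}$-speed at most $\sqrt{I(\rho)}+O(\delta+t)$. In particular, $(s,t)\mapsto\rho_{t}^{s}$ is $d$-continuous, so $G(\rho_{t}^{s})$ is jointly measurable. By (\ref{UG}),
\[F(\rho_{t}^{0})-F(\rho_{t}^{\delta})\leq b\big(\sqrt{I(\rho)}+O(\delta+t)\big)\int_{0}^{\delta}G(\rho_{t}^{s})\,\dd s .\]
Average over $t\in[0,\tau]$ and let $\tau\downarrow0$. By (\ref{Gavg}) and bounded convergence,
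\[F(\rho)-F(\rho^{\delta})\leq b\big(\sqrt{I(\rho)}+O(\delta)\big)\int_{0}^{\delta}\sqrt{I(\rho^{s})}\,\dd s .\]
The left-hand side is $\delta I(\rho)+o(\delta)$, and the right-hand side is $b\,\delta I(\rho)+o(\delta)$. Hence $b\geq1$.
\end{proof}

\begin{remark}
The optimal gauge above is not quadratic in general. Among quadratic ones, (\ref{Htheta}) cannot be improved. Indeed, let symmetric operators $K_{\rho}$ have spectrum in $[\lambda_{-},\lambda_{+}]\subset(0,\infty)$ and satisfy (\ref{Secant}) at every regular $\rho$. By the Kantorovich inequality, the sine of the angle between $\bz$ and $K_{\rho}\bz$ is at most $(\lambda_{+}-\lambda_{-})/(\lambda_{+}+\lambda_{-})$. The supremum of these angles is $\theta$, so $\lambda_{+}/\lambda_{-}\geq(1+\sin\theta)/(1-\sin\theta)$. This is the ratio in (\ref{Equiv}).
\end{remark}

One consequence does not mention the new metric at all.

\begin{corollary}\label{CorSpeed}
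If $\theta<\pi/2$, then every trajectory with $\rho_{0}\in\mathscr{D}_{2}$ and $F(\rho_{0})<\infty$ obeys
\[W_{\sigma}(\rho_{0},\rho_{t})^{2}\leq t\,\sec^{2}\theta\,\big(F(\rho_{0})-F(\rho_{t})\big).\]
For each system the constant $\sec^{2}\theta$ is optimal. If $\theta=\pi/2$, no finite constant works.
\end{corollary}
\begin{proof}
The bound follows from (\ref{SpeedIneq}), (\ref{Diss}) and the Cauchy-Schwarz inequality. Suppose it holds with a constant $\Lambda^{2}$. For regular $\rho_{0}$, let $t\downarrow0$ and use Lemma \ref{LemGauge}(b) with the limit in (\ref{Gavg}). This gives (\ref{SpeedIneq}), so $\sec\theta\leq\Lambda$.
\end{proof}
In stochastic thermodynamics, $F(\rho_{0})-F(\rho_{t})$ is the Hatano-Sasa excess entropy production. Its rate is known to be at most the squared Wasserstein speed \cite{DSI}, and Corollary \ref{CorSpeed} gives the sharp bound in the opposite direction. The difficulty of obtaining such speed limits for jump processes is discussed in \cite{Shiraishi}.

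\section{Examples}\label{SecExamples}

\subsection{Linear Gaussian Systems}\label{SubsecLTI}
Consider $\dd\bx=\bm{A}\bx\,\dd t+\bm{B}\,\dd\bm{w}$, with $\bm{A}$ Hurwitz and $(\bm{A},\bm{B})$ controllable. The stationary covariance $\bm{\Sigma}$ is positive definite and solves $\bm{A\Sigma}+\bm{\Sigma A}^{\top}+2\bD=\bm{0}$. Hence $\bm{Q}:=\bm{A\Sigma}+\bD$ is skew-symmetric, and $\bv=\bm{Q}\nabla\psi$. Integration by parts gives $\cA(\phi,\chi)=\E_{\infty}[\nabla\phi^{\top}\bm{Q}\nabla\chi]$. If $\bm{B}$ has rank $n$, then
\[\tan\theta=\big|\bD^{-1/2}\bm{Q}\bD^{-1/2}\big|,\]
where the lower bound comes from cut-off linear functions. This angle is familiar from the analyticity of Ornstein-Uhlenbeck semigroups \cite{CFMP}. So every stable linear system with full-rank noise has a time-invariant proximal recursion, even if $\bm{A}$ has complex eigenvalues.

\subsection{Nonlinear Non-Gaussian Systems}\label{SubsecOsc}
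We say that $\rho_{\infty}$ satisfies a \emph{Poincar\'{e} inequality} if $\|\phi-\E_{\infty}[\phi]\|\leq C\|\nabla\phi\|$ for all $\phi\in\cC$.

\begin{proposition}\label{PropGrowth}
Suppose that $\bD$ is uniformly positive definite, that $\rho_{\infty}$ satisfies a Poincar\'{e} inequality, and that $|\Delta\psi|+|\bv|\leq C(1+|\nabla\psi|)$. Then $\theta<\pi/2$.
\end{proposition}
\begin{proof}
For $\chi\in C_{c}^{\infty}$, integration by parts gives $\|\chi\nabla\psi\|^{2}=\E_{\infty}[\chi^{2}\Delta\psi+2\chi\nabla\psi\cdot\nabla\chi]$. Hence $\|\chi\nabla\psi\|\leq C(\|\chi\|+\|\nabla\chi\|)$, as in \cite[Lemma A.24]{Villani}. This extends to $\cC$ by cutoff and Fatou's lemma. Since $\cA$ ignores constants, we may take $\E_{\infty}[\chi]=0$. Then $|\cA(\phi,\chi)|\leq\|\nabla\phi\|\,\|\chi\bv\|\leq C\|\nabla\phi\|\,\|\nabla\chi\|$, and uniform ellipticity gives (\ref{Sector}).
\end{proof}

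For instance, let $\psi$ be radial on $\R^{2}$, and consider
\begin{equation}
\dd\bx=\big(-\nabla\psi(\bx)+(1+|\bx|^{2})\bm{R}\bx\big)\dd t+\sqrt2\,\dd\bm{w},
\label{Osc}
\end{equation}
for which $\bv=(1+|\bx|^{2})\bm{R}\bx$. With $\psi=|\bx|^{4}/4-|\bx|^{2}/2+\text{const}$, this is a Stuart-Landau oscillator, whose noise-free dynamics has an attracting limit cycle. Assumption \ref{AssA} holds. The Poincar\'{e} inequality holds because $\psi$ is a bounded perturbation of a uniformly convex function. By Proposition \ref{PropGrowth}, the PDF of this oscillator follows a gradient flow of $F$ in a metric equivalent to $W$.

\subsection{Degenerate Multiplicative Noise}
Let $\bm{Q}(\bx)$ be a smooth bounded field of skew-symmetric $m\times m$ matrices. Suppose that a system satisfies Assumption \ref{AssA} and has $\bv=\rho_{\infty}^{-1}\nabla\cdot(\rho_{\infty}\bsig\bm{Q}\bsig^{\top})$. Integration by parts gives $|\cA(\phi,\chi)|=|\E_{\infty}[(\gs\phi)^{\top}\bm{Q}\gs\chi]|$, so $\tan\theta\leq\sup|\bm{Q}|$. Theorems \ref{ThmStructure} and \ref{ThmConv} then apply whatever the rank of $\bm{g}$. The field $\bv$ involves Lie brackets of the columns of $\bm{g}$, so it need not lie in the range of $\bm{g}$.

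\section{Extensions}\label{SecExt}
When $\theta=\pi/2$, one might hope to recover a gradient structure by changing the functional as well as the metric. We now allow an arbitrary $\Phi$, with no convexity, smoothness or integral form, and any metric equivalent to the ordinary metric $W$.

\subsection{Arbitrary Functionals}
For complex $u\in L^{2}(\rho_{\infty})$, define
\[\|u\|_{-1}:=\sup\big\{|\E_{\infty}[u\phi]|\ :\ \phi\in\cC+i\,\cC,\ \E_{\infty}[\phi]=0,\ \|\nabla\phi\|\leq1\big\}.\]
Under a Poincar\'{e} inequality this is a Hilbert seminorm. It vanishes on constants, and $\|u\|_{-1}\leq C\|u\|$. The next proof eliminates $\Phi$ by integrating around a closed loop of PDFs, as one eliminates the storage function in dissipativity theory \cite{Willems}.

\begin{thm}\label{ThmFreq}
Suppose that $\rho_{\infty}$ satisfies a Poincar\'{e} inequality, and that $(d,\Phi)$ is a gradient structure with $aW\leq d\leq bW$. Then, for all complex $\Psi\in C_{c}^{\infty}$ and all $\omega\in\R$,
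\begin{equation}
\|\widehat{L}\Psi\|_{-1}\leq\frac ba\,\|(\widehat{L}-i\omega)\Psi\|_{-1}.
\label{Freq}
\end{equation}
\end{thm}
\begin{proof}
We may assume $\omega\neq0$. After subtracting a constant and rescaling, we may also assume $\E_{\infty}[\Psi]=0$ and $|\Psi|\leq1$. For $0<\varepsilon<1$, put
\[\rho_{t}^{s}:=\big(1+\varepsilon\operatorname{Re}(e^{i\omega s}P_{t}\Psi)\big)\rho_{\infty}.\]
This family is periodic in $s$, and for each $s$ it is the trajectory from a regular PDF.

Suppose that $r_{\tau}\rho_{\infty}$ is a curve of PDFs with $|r_{\tau}-1|\leq\varepsilon$, and that $r_{\tau}$ is $C^{1}$ in $L^{2}(\rho_{\infty})$. Apply (\ref{Hspeed}) and Lemma \ref{LemGauge}(c) with the identity in place of $\bsig$. They show that the $W$-speed of this curve lies, for a.e. $\tau$, between
\[\|\dot{r}_{\tau}\|_{-1}/\sqrt{1+\varepsilon}\qquad\text{and}\qquad\|\dot{r}_{\tau}\|_{-1}/\sqrt{1-\varepsilon}.\]
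By Lemma \ref{LemFlow}, this applies along every line in the $(s,t)$ half-plane. In particular, $(s,t)\mapsto\rho_{t}^{s}$ is Lipschitz for $d$, and $G(\rho_{t}^{s})$ is jointly measurable. Define the bounded continuous functions
\[X(s,t):=\|\operatorname{Re}(e^{i\omega s}P_{t}\widehat{L}\Psi)\|_{-1},\qquad Y(s,t):=\|\operatorname{Re}(e^{i\omega s}P_{t}(\widehat{L}-i\omega)\Psi)\|_{-1}.\]
By (\ref{MaxSlope}), $G$ equals the $d$-speed a.e. along each trajectory. So for a.e. $(s,t)$,
\begin{equation}
\frac{a\varepsilon X(s,t)}{\sqrt{1+\varepsilon}}\leq G(\rho_{t}^{s})\leq\frac{b\varepsilon X(s,t)}{\sqrt{1-\varepsilon}}.
\label{Gbounds}
\end{equation}
By Fubini's theorem and (\ref{UG}), the finite function $s\mapsto\Phi(\rho_{\tau}^{s})$ is then Lipschitz for a.e. $\tau$. Fix such a $\tau>0$. By (\ref{MaxSlope}), the function $s\mapsto\Phi(\rho_{0}^{s})$ is bounded and measurable as well.

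The diagonal curve $t\mapsto\rho_{t}^{s-t}$ has $d$-speed at most $b\varepsilon Y(s-t,t)/\sqrt{1-\varepsilon}$. Below, $s$ ranges over one period and $t$ over $[0,\tau]$. Using (\ref{MaxSlope}), then periodicity, and then (\ref{UG}) along the diagonal curves,
\begin{align*}
\iint G(\rho_{t}^{s})^{2}\,\dd t\,\dd s&=\int\big(\Phi(\rho_{0}^{s})-\Phi(\rho_{\tau}^{s})\big)\dd s=\int\big(\Phi(\rho_{0}^{s})-\Phi(\rho_{\tau}^{s-\tau})\big)\dd s\\
&\leq\frac{b\varepsilon}{\sqrt{1-\varepsilon}}\iint G(\rho_{t}^{s})\,Y(s,t)\,\dd t\,\dd s .
\end{align*}
The Cauchy-Schwarz inequality and (\ref{Gbounds}) give
\[\frac{a^{2}}{1+\varepsilon}\iint X^{2}\,\dd t\,\dd s\leq\frac{b^{2}}{1-\varepsilon}\iint Y^{2}\,\dd t\,\dd s .\]
Divide by $\tau$, let $\tau\downarrow0$, and then let $\varepsilon\downarrow0$. Since the mean of $\|\operatorname{Re}(e^{i\omega s}u)\|_{-1}^{2}$ over a period is $\|u\|_{-1}^{2}/2$, we obtain (\ref{Freq}).
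\end{proof}

\subsection{Classification}
\begin{assumption}\label{AssB}
(B1) The PDF $\rho_{\infty}$ satisfies a Poincar\'{e} inequality.

(B2) We have $|\nabla^{2}\psi|+|\nabla\bv|\leq C(1+|\nabla\psi|+|\bv|)$.

(B3) The range of $\bm{g}(\bx)$ does not depend on $\bx$, and $\bD$ is uniformly positive definite on this range.

(B4) No linear function of the state is conserved: if $\bm{g}^{\top}\bxi\equiv\bm{0}$ and $\bxi\cdot\bm{f}\equiv0$, then $\bxi=\bm{0}$.
\end{assumption}
Condition (B3) covers all additive noise and all uniformly elliptic noise.

\begin{thm}\label{ThmClass}
Under Assumptions \ref{AssA} and \ref{AssB}, the following are equivalent.
\begin{enumerate}
\item[(i)] Equation (\ref{FPK}) has a gradient structure $(d,\Phi)$, for some functional $\Phi$ and some metric $d$ equivalent to $W$.
\item[(ii)] It has such a structure with $\Phi=F$, for which (\ref{Prox}) converges as in Theorem \ref{ThmConv}.
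\item[(iii)] The sector angle satisfies $\theta<\pi/2$.
\item[(iv)] The matrix $\bm{g}$ has rank $n$, and $|\bv|\leq C(1+|\nabla\psi|)$ on $\R^{n}$.
\end{enumerate}
\end{thm}
\begin{proof}
Note first that $\bm{g}^{\top}\bxi\equiv\bm{0}$ implies $\bxi\cdot\bv=\bxi\cdot\bm{f}$, by (\ref{Split}). In view of (B3) and (B4), $\bm{g}$ has rank $n$ once we know that every such $\bxi$ satisfies $\bxi\cdot\bv\equiv0$.

\emph{(iv) implies (iii).} This follows from (B1)--(B3) and Proposition \ref{PropGrowth}.

\emph{(iii) implies (ii).} Let $\bm{g}^{\top}\bxi\equiv\bm{0}$. Take a PDF $\rho=u^{2}\rho_{\infty}$ with $0\leq u\in C_{c}^{\infty}$, and a test function $\phi$ equal to $\bxi\cdot\bx$ near the support of $u$. Then (\ref{AngleIneq}) with $c=0$ gives $\E_{\rho}[\bxi\cdot\bv]=0$. As $u$ is arbitrary, $\bxi\cdot\bv\equiv0$. So $\bm{g}$ has rank $n$, and $W_{\sigma}$ is equivalent to $W$. Now apply Theorems \ref{ThmStructure} and \ref{ThmConv}.

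Clearly (ii) implies (i). It remains to derive (iv) from (\ref{Freq}). Put $\Lambda:=b/a$.

\emph{(i) implies the rank condition.} Let $\bxi$ be a unit vector with $\bm{g}^{\top}\bxi\equiv\bm{0}$, and put $e_{N}:=e^{iN\bxi\cdot\bx}$ and $\partial_{\xi}:=\bxi\cdot\nabla$. For real $\chi\in C_{c}^{\infty}$, we claim that
\begin{equation}
\lim_{N\to\infty}N\|e_{N}\chi\|_{-1}=\|\chi\|.
\label{Packet}
\end{equation}
Integrating by parts in the direction $\bxi$ gives $N\|e_{N}\chi\|_{-1}\leq\|\chi\|+\|e_{N}\chi_{1}\|_{-1}$, where $\chi_{1}:=\partial_{\xi}\chi-\chi\partial_{\xi}\psi$. The same inequality for $\chi_{1}$, with (B1), shows that the last term is $O(1/N)$. For the lower bound, test with $\overline{e_{N}}\chi$ minus its mean. That mean tends to zero, and the gradient has norm $N\|\chi\|+O(1)$. This proves (\ref{Packet}).

Since $\bD\bxi\equiv\bm{0}$, we have $\widehat{L}(e_{N}\chi)=e_{N}(\widehat{L}\chi-iN(\bxi\cdot\bv)\chi)$. Apply (\ref{Freq}) with $\Psi=e_{N}\chi$ and $\omega=-Nc$, where $c\in\R$, and let $N\to\infty$. By (\ref{Packet}),
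\[\|(\bxi\cdot\bv)\chi\|\leq\Lambda\,\|(\bxi\cdot\bv-c)\chi\| .\]
Given $\bx_{0}$, choose $c=\bxi\cdot\bv(\bx_{0})$, and let $\chi$ concentrate at $\bx_{0}$ with $\|\chi\|=1$. The left-hand side tends to $|c|$ and the right-hand side to zero. Thus $\bxi\cdot\bv\equiv0$, and $\bm{g}$ has rank $n$.

\emph{(i) implies the growth condition.} Suppose that $U:=|\bv(\bx_{j})|$ satisfies $U/(1+|\nabla\psi(\bx_{j})|)\to\infty$ along a sequence of points $\bx_{j}$. Suppressing the index $j$, put
\[\bxi:=\bv(\bx_{j})/U,\qquad M:=|\nabla\psi(\bx_{j})|+\sqrt{U},\qquad N:=\sqrt{MU},\]
and define $e_{N}$ and $\partial_{\xi}$ as before. Then $M=o(U)$, and hence $M=o(N)$. By (B2) and Gronwall's inequality, $|\nabla^{2}\psi|+|\nabla\bv|\leq CU$ on the unit ball about $\bx_{j}$. On the concentric ball of radius $U^{-1/2}$ we therefore have
\begin{equation}
|\bv-U\bxi|\leq CM,\qquad|\nabla\psi|\leq CM,\qquad|\nabla^{2}\psi|\leq CM^{2}.
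\label{Local}
\end{equation}
Let $\chi$ be a fixed real bump function, rescaled to this ball so that $\int\chi^{2}\dd\bx=1$. Its first and second derivatives have $L^{2}(\dd\bx)$ norms $O(M)$ and $O(M^{2})$. Set
\[Z:=e_{N}\chi\sqrt{\rho_{\infty}},\qquad\Psi:=\partial_{\xi}Z/\rho_{\infty},\qquad\omega:=-NU .\]
By (\ref{Split}), $\rho_{\infty}(\widehat{L}-i\omega)\Psi=\nabla\cdot\bm{j}$, where
\[\bm{j}=\bD(\nabla+\nabla\psi)\partial_{\xi}Z-\bv\,(\partial_{\xi}Z-iNZ)-iN(\bv-U\bxi)Z .\]
By (\ref{Local}), these three terms have $L^{2}(\dd\bx/\rho_{\infty})$ norms $O(N^{2})$, $O(UM)$ and $O(NM)$. Each is $O(UM)$, so
\[\|(\widehat{L}-i\omega)\Psi\|_{-1}\leq CUM .\]
On the other hand, $\E_{\infty}[\Psi]=0$, and $\phi:=\overline{Z}/\rho_{\infty}$ satisfies $\E_{\infty}[\Psi\phi]=iN+O(M)$ and $\|\nabla\phi\|=N+O(M)$. Hence $\|\Psi\|_{-1}\geq1-o(1)$. The triangle inequality and (\ref{Freq}) give
\[NU(1-o(1))\leq|\omega|\,\|\Psi\|_{-1}\leq(1+\Lambda)\,CUM ,\]
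which contradicts $M=o(N)$.
\end{proof}

\subsection{Mixed Conservative-Dissipative Drift}
\begin{corollary}\label{CorNoGo}
None of the following systems has a gradient structure $(d,\Phi)$ with $d$ equivalent to $W$, whatever the functional $\Phi$.
\begin{enumerate}
\item[(a)] The Kramers system
\[\dd\bm{q}=\bm{p}\,\dd t,\qquad\dd\bm{p}=-(\nabla V(\bm{q})+\gamma\bm{p})\,\dd t+\sqrt{2\gamma/\beta}\,\dd\bm{w},\]
where $\beta,\gamma>0$, $V$ is smooth with bounded Hessian, and $e^{-\beta V}$ is a multiple of a PDF that satisfies a Poincar\'{e} inequality.
\item[(b)] A linear system with $\bm{A}$ Hurwitz, $(\bm{A},\bm{B})$ controllable, and $\operatorname{rank}\bm{B}<n$.
\item[(c)] The uniformly elliptic system (\ref{Osc}) with $\psi=|\bx|^{2}/2+\mathrm{const}$.
\end{enumerate}
\end{corollary}
\begin{proof}
In (a) and (b), the drift has linear growth, the noise is additive, and $\nabla^{2}\psi$ and $\nabla\bv$ are bounded. In (a), the stationary PDF is proportional to $e^{-\beta(V+|\bm{p}|^{2}/2)}$. It satisfies (B1) by tensorization, and so has finite second moment. In (b) it is Gaussian. Condition (B4) holds in (a) because $\dd\bm{q}=\bm{p}\,\dd t$, and in (b) because $\bm{A}$ is invertible. In both cases the rank condition in Theorem \ref{ThmClass}(iv) fails.

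In (c), the stationary PDF is Gaussian, and both $|\bm{f}|/(1+|\bx|)$ and $|\nabla\bv|$ are $O(1+|\bx|^{2})$. So Assumptions \ref{AssA} and \ref{AssB} hold. The growth condition fails because $|\bv|\geq|\bx|^{3}$ while $|\nabla\psi|=|\bx|$.
\end{proof}

Case (b) contains the planar linear example of \cite[Sec. IV-A]{CH}, whose noise matrix is a single column. Case (a) is the smooth, confined version of the mechanical model in \cite[Sec. V-B]{CH}. For these systems, no fixed gradient structure with a metric equivalent to $W$ can replace the time-varying frame and the step-dependent cost used there. Case (c) has the same noise and the same field $\bv$ as the oscillator of Section \ref{SubsecOsc}, and differs from it only in the confining potential.

\section{Conclusions}\label{SecConc}
For the systems of Assumption \ref{AssA}, the sector angle of the generator decides whether the FPK flow is a gradient flow of the free energy in a metric equivalent to the Wasserstein metric of the noise. It also gives the exact distortion required. Detailed balance is the case of no distortion, and every sectorial system has a convergent proximal recursion with a fixed metric. Under Assumption \ref{AssB}, allowing other functionals adds no new systems. We have not determined whether this remains true without that assumption. The negative results concern gradient structures in the sense of Definition \ref{DefGS}, and do not exclude schemes built on inequivalent metrics or on step-dependent costs.

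\appendices

\section{Proof of Lemma \ref{LemFlow}}\label{AppFlow}
We use the superposition principle \cite[Thm. 1.1]{BRS}. It states that a solution of (\ref{FPK}) with
\[\int_{0}^{T}\E_{\rho_{t}}\Big[\frac{|\bD|+|\bm{f}\cdot\bx|}{(1+|\bx|)^{2}}\Big]\dd t<\infty\]
is the curve of time marginals of a solution, on $C([0,T];\R^{n})$, of the martingale problem for $L$. The entropy inequality gives
\[\varepsilon_{0}\,\E_{\rho}\big[|\bm{f}|/(1+|\bx|)\big]\leq F(\rho)+\log\E_{\infty}\big[\exp(\varepsilon_{0}|\bm{f}|/(1+|\bx|))\big],\]
so the principle applies to every solution with bounded free energy. Since $\bm{f}$ and $\bm{g}$ are locally Lipschitz, (\ref{SDE}) has a unique solution up to its explosion time. This proves (b).

Applied to the constant solution $\rho_{\infty}$, the same argument shows that there is no explosion from a.e. initial state, and that $\rho_{\infty}$ is invariant. Hence absolutely continuous laws remain so, and $P_{t}$ is the adjoint of the transition semigroup with respect to $\rho_{\infty}$. It is therefore positive and preserves constants and means. Jensen's inequality gives the contraction properties and the monotonicity of $F$. Continuity of sample paths makes $P_{t}$ weakly, hence strongly, continuous on $L^{2}(\rho_{\infty})$. Strong continuity on $L^{1}(\rho_{\infty})$ follows by density. This proves (a).

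For (c), put $u_{t}:=u+\int_{0}^{t}P_{s}\widehat{L}u\,\dd s$. For $\phi\in\cC$, It\^{o}'s formula and linearity give
\[\frac{\dd}{\dd t}\E_{\infty}[\phi u_{t}]=\E_{\infty}[\phi P_{t}\widehat{L}u]=\E_{\infty}[\phi\widehat{L}u]+\int_{0}^{t}\E_{\infty}[(L\phi)P_{s}\widehat{L}u]\,\dd s=\E_{\infty}[u_{t}L\phi].\]
On $[0,T]$ the functions $u_{t}$ are uniformly bounded and have constant mean. For a large constant $c$, a multiple of $(c+u_{t})\rho_{\infty}$ is thus a solution with bounded free energy. By (b), $u_{t}=P_{t}u$. \hfill$\square$

\section{Proof of Lemma \ref{LemChain}}\label{AppChain}
Let $\vartheta=\vartheta_{0}^{2}$ be a mollifier with $\vartheta_{0}\in C_{c}^{\infty}$, and put $\widetilde{\vartheta}:=\vartheta_{0}^{2}+|\nabla\vartheta_{0}|^{2}$. For kernels, the subscript $\varepsilon$ denotes the rescaling $\vartheta_{\varepsilon}=\varepsilon^{-n}\vartheta(\cdot/\varepsilon)$. The superscript $\varepsilon$ denotes convolution in space with $\vartheta_{\varepsilon}$.

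Fix $\chi\in C_{c}^{\infty}$ and a continuous, compactly supported $\varpi:(0,\infty)\to[0,1]$. Define $\eta$ by $\eta(1)=\eta'(1)=0$ and $\eta''(r)=\varpi(r)/r$, so that $\eta'$ is bounded. Put $r:=\mu/\rho_{\infty}$, $r_{\varepsilon}:=\mu^{\varepsilon}/\rho_{\infty}$ and $\bm{j}:=\mu\bsig\bu$. By (\ref{CE}), $\partial_{t}\mu^{\varepsilon}=-\nabla\cdot\bm{j}^{\varepsilon}$. Hence
\begin{equation}
\E_{\infty}[\chi\eta(r_{\varepsilon})]\Big|_{t=0}^{t=T}=\int_{0}^{T}\!\!\int\bm{j}^{\varepsilon}\cdot\Big(\eta'(r_{\varepsilon})\nabla\chi+\chi\,\varpi(r_{\varepsilon})\Big(\frac{\nabla\mu^{\varepsilon}}{\mu^{\varepsilon}}+\nabla\psi\Big)\Big)\dd\bx\,\dd t .
\label{Mollified}
\end{equation}
Times with $\bu_{t}=\bm{0}$ contribute nothing. At a.e. other time $I(\mu_{t})$ is finite, and $\gs\mu=\mu(\bz-\gs\psi)$. Fix such a time. On the support of $\chi$, write
\[\bm{j}^{\varepsilon}=\bsig(\mu\bu)^{\varepsilon}+\bm{e}_{1},\qquad\gs\mu^{\varepsilon}=(\gs\mu)^{\varepsilon}+\bm{e}_{2}.\]
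Then $|\bm{e}_{1}|\leq C\varepsilon(\mu|\bu|)^{\varepsilon}$. If $\bsig_{l}$ is the $l$th column of $\bsig$, the $l$th component of $\bm{e}_{2}(\bx)$ is
\[\int\mu(\bx')\Big((\bsig_{l}(\bx)-\bsig_{l}(\bx'))\cdot\nabla\vartheta_{\varepsilon}(\bx-\bx')+(\nabla\cdot\bsig_{l})(\bx')\,\vartheta_{\varepsilon}(\bx-\bx')\Big)\dd\bx' .\]
Both $\bm{e}_{2}$ and $\varepsilon\nabla\mu^{\varepsilon}$ are integrals of $\mu$ against kernels of integral zero, size $O(\varepsilon^{-n})$, and support of radius $O(\varepsilon)$. They therefore tend to zero at the Lebesgue points of $\mu$. Since
\[\bm{j}^{\varepsilon}\cdot\nabla\mu^{\varepsilon}=(\mu\bu)^{\varepsilon}\cdot\big((\gs\mu)^{\varepsilon}+\bm{e}_{2}\big)+\bm{e}_{1}\cdot\nabla\mu^{\varepsilon},\]
the integrand in (\ref{Mollified}) converges a.e. to $\mu\bu\cdot(\eta'(r)\gs\chi+\chi\varpi(r)\bz)$.

For domination, the Cauchy-Schwarz inequality and $\nabla\vartheta=2\vartheta_{0}\nabla\vartheta_{0}$ give
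\[(\mu|\bu|)^{\varepsilon}\leq\sqrt{\mu^{\varepsilon}}\sqrt{(\mu|\bu|^{2})^{\varepsilon}},\qquad|(\gs\mu)^{\varepsilon}|+|\bm{e}_{2}|+\varepsilon|\nabla\mu^{\varepsilon}|\leq C\sqrt{\mu^{\varepsilon}}\sqrt{(\mu(1+|\bz|^{2}))*\widetilde{\vartheta}_{\varepsilon}} .\]
So the integrand is bounded by $C\sqrt{(\mu|\bu|^{2})^{\varepsilon}}\,\sqrt{(\mu(1+|\bz|^{2}))*\widetilde{\vartheta}_{\varepsilon}}$, with $C$ independent of $t$ and of $\varepsilon\leq1$. Both square roots converge in $L^{2}(\dd\bx)$. The bound thus converges in $L^{1}(\dd\bx)$, and its integral is at most $C\|\bu_{t}\|_{\mu_{t}}(1+\sqrt{I(\mu_{t})})$. Dominated convergence, first in $\bx$ and then in $t$, yields
\[\E_{\infty}[\chi\eta(r)]\Big|_{t=0}^{t=T}=\int_{0}^{T}\big\langle\bu_{t},\ \eta'(r)\gs\chi+\chi\,\varpi(r)\bz\big\rangle_{\mu_{t}}\dd t .\]
Let $\chi\uparrow1$ with $\sup|\nabla\chi|\to0$, which removes the first term because $\bsig$ is bounded. Finally let $\varpi\uparrow1$, so that $\eta(r)\uparrow r\log r-r+1$. Monotone convergence at the two endpoints and dominated convergence on the right complete the proof. \hfill$\square$

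\end{document}
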